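\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\sX}{\mathsf X}
\newcommand{\sA}{\mathsf A}
\newcommand{\sE}{\mathsf E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bpi}{{\boldsymbol\pi}}
\newcommand{\bfm}{{\boldsymbol m}}

\title{A Weak-Convergence Proof of Approximate Markov-Nash Equilibrium
in Discounted Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

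\begin{abstract}
Saldi, Ba\c{s}ar, and Raginsky proved that a weakly continuous mean-field
equilibrium policy is approximately Markov-Nash in a discounted discrete-time
game with many agents. We give a short proof of their theorem, and of the
existence of a mean-field equilibrium, from a single stability property of
state-action distributions. The state space is Polish, the action space is
compact, the cost is continuous, and the transition kernel is weakly continuous.
Unbounded costs are allowed under drift and growth conditions. All of these
hypotheses follow from the original ones. The argument needs no dynamic
programming, moduli of continuity, or second moments, and it covers deviations
that depend on the entire history of the game.
\end{abstract}

\noindent\textbf{Key words.} Mean-field games, approximate Nash equilibrium,
discounted cost, weak convergence.

\noindent\textbf{AMS subject classifications.} 91A15, 91A16, 93E20, 60B10.

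\section{Introduction}

The mean-field games of Huang, Malham\'e, and Caines \cite{HMC} and of Lasry and
Lions \cite{LL} replace a large population by a deterministic flow of
distributions, against which one agent optimizes. A discrete-time version appears
already in the anonymous sequential games of Jovanovic and Rosenthal \cite{JR}.
To justify the replacement, one has to show that an equilibrium of the limiting
model is nearly an equilibrium when the population is large but finite.

For general state spaces and possibly unbounded discounted costs, this was done
by Saldi, Ba\c{s}ar, and Raginsky \cite{SBR}. They construct a mean-field
equilibrium by dynamic programming \cite[Theorem~3.3]{SBR}. Their main result
\cite[Theorem~4.1]{SBR} says that its policy, if weakly continuous, is
$\varepsilon$-Markov-Nash for all large populations. The proof compares a
deviating agent with a mean-field agent who uses \emph{the same policy}. As this
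policy changes with the population size, the comparison must be uniform over
policies. It is carried out with moduli of continuity in weighted total
variation, equicontinuous families of functions of measures, Wasserstein
convergence of laws of empirical measures, and a reduction to continuous
deviations by the theorems of Lusin and Dugundji. The partially observed and
risk-sensitive extensions \cite{SBRpo,SBRrs} follow this plan. Other
approximation results concern different settings. Yang \cite{Yang} works over a
finite horizon, Langner et al.\ \cite{LNP} treat finite games with model
uncertainty, and Djete and Touzi \cite{DT} study one-period and continuous-time
models under Lipschitz conditions. The proof given by Guo and Lauri\`ere
\cite{GL} is for finite spaces and uncoupled dynamics.

In this paper, we avoid the comparison. The equilibrium property requires only a
\emph{lower bound} on the cost of a deviation. Along a subsequence, the
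state-action distributions of the deviating agent converge, and the limit is
generated by \emph{some} policy in the mean-field model. Fatou's lemma then gives
the bound. We record this as a stability statement
(Proposition~\ref{prop:stab}). Together with a law of large numbers for bounded
continuous test functions (Proposition~\ref{prop:lln}), it proves the main
theorem. Together with a short coupling (Lemma~\ref{lem:lift}), it also proves
that a mean-field equilibrium exists.

The ingredients have well-known precedents. Optimization over state-action
distributions goes back to Manne \cite{Manne} and is used for finite-horizon
mean-field games in \cite{GHZ,Makkar}. Existence proofs that apply Kakutani's
theorem to sets of optimal laws were given in continuous time by Lacker
\cite{La15} and Dumitrescu et al.\ \cite{DLT}, and over a finite discrete
horizon by Makkar et al.\ \cite{Makkar}. The treatment of deviations through
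their weak limits is also known in continuous time; see Lacker \cite{La20}. Our
law of large numbers is the usual induction on time, as in
\cite[Section~4]{SBR}. What we add is the reduction of both theorems of
\cite{SBR}, unbounded costs included, to one elementary proposition.

Section~\ref{sec:game} describes the game and the assumptions.
Section~\ref{sec:mfe} proves the stability statement and the existence theorem,
and Section~\ref{sec:nash} proves the main theorem. Section~\ref{sec:ex} contains
an example, and Section~\ref{sec:conc} concludes.

\smallskip
\noindent\textbf{Notation.}
If $\sE$ is Polish, $\cP(\sE)$ is the Polish space of its Borel probability
measures under weak convergence, and $C_b(\sE)$ is the space of bounded
continuous functions. Spaces of sequences carry the product topology. We write
$\mu(f)=\int f\,d\mu$, and $\cL(Y)$ is the law of $Y$. We use the following
textbook facts; see \cite[Sections~2, 3, 5, 6]{Bil} for (W1)--(W4) and
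\cite[Theorem~II.6.6]{Par} for (W5).
\begin{itemize}
\item[(W1)] A subset of $\cP(\sE)$ is relatively compact if and only if it is
tight.
\item[(W2)] The product of two probability measures is jointly continuous in its
factors. If $Y_n\to Y$ in law and $Z_n\to z$ in probability, with $z$ constant,
then $(Y_n,Z_n)\to(Y,z)$ in law.
\item[(W3)] If $0\le Y_n\to Y$ in law, then $E[Y]\le\liminf_n E[Y_n]$. If, in
addition, each $Y_n$ is integrable, then $\{Y_n\}$ is uniformly integrable if and
only if $E[Y_n]\to E[Y]<\infty$.
\item[(W4)] If $m_n\to m$ in $\cP(\sE)$, there are random elements $y_n$ and $y$
with laws $m_n$ and $m$ such that $y_n\to y$ almost surely.
\item[(W5)] Convergence in $\cP(\sE)$ is determined by countably many functions
in $C_b(\sE)$. Hence random measures $e_n$ converge in probability to a constant
$\mu$ as soon as $e_n(f)\to\mu(f)$ in probability for every $f\in C_b(\sE)$.
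\end{itemize}

\section{The Finite Player Game}\label{sec:game}

The data are a Polish state space $\sX$, a Polish action space $\sA$, an initial
law $\mu_0\in\cP(\sX)$, a discount factor $\beta\in(0,1)$, a transition kernel
$p:\sX\times\sA\times\cP(\sX)\to\cP(\sX)$, and a cost
$c:\sX\times\sA\times\cP(\sX)\to[0,\infty)$. In the game with $N$ agents,
Agent~$i$ has state $x_i^N(t)$ and action $a_i^N(t)$ at time $t$, and we put
\[
e_t^N\coloneqq\frac1N\sum_{i=1}^N\delta_{x_i^N(t)}.
\]
The \emph{history} at time $t$ lists the states of all agents up to time $t$ and
their actions before time $t$. A \emph{policy} is a sequence of stochastic kernels
on $\sA$ given the history. It is \emph{Markov} if each kernel depends only on the
agent's own current state. Play starts from independent states with law $\mu_0$.
Given the history, the agents draw their actions independently from their
policies. Given the history and these actions, they draw their next states
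independently, Agent~$i$ from $p(\,\cdot\,|x_i^N(t),a_i^N(t),e_t^N)$. Under a
profile $\bpi$ of $N$ policies, Agent~$i$ pays
\[
J_i^N(\bpi)\coloneqq\sum_{t=0}^\infty\beta^t
E\bigl[c(x_i^N(t),a_i^N(t),e_t^N)\bigr].
\]

\begin{definition}
A profile $\bpi$ is an \emph{$\varepsilon$-Nash equilibrium} if
$J_i^N(\bpi)\le J_i^N(\bpi_{-i},\sigma)+\varepsilon$ for every $i$ and every
policy $\sigma$, where $(\bpi_{-i},\sigma)$ is obtained by giving $\sigma$ to
Agent~$i$. A profile of Markov policies is an
\emph{$\varepsilon$-Markov-Nash equilibrium} if this holds for every $i$ and every
Markov $\sigma$.
\end{definition}

\subsection{Assumptions}

We abbreviate $pf(x,a,\mu)\coloneqq\int f(y)\,p(dy|x,a,\mu)$.

\medskip
\noindent\textbf{Assumption A.} There are a continuous function
$v:\sX\to[1,\infty)$ and constants $\alpha,R\ge0$ and $\gamma\ge1$, with
$\alpha\beta\gamma<1$, for which the following hold.
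\begin{itemize}
\item[(a)] $\sA$ is compact and $c$ is continuous.
\item[(b)] $pf$ is continuous for every $f\in C_b(\sX)$.
\item[(c)] $pv$ is continuous, $pv(x,a,\mu)\le\alpha v(x)$, and
$M\coloneqq\mu_0(v)<\infty$.
\item[(d)] For every $t\ge0$, $c(x,a,\mu)\le R\gamma^tv(x)$ whenever
$\mu(v)\le\alpha^tM$.
\end{itemize}

\noindent\textbf{Assumption B.} There is a constant $C$ such that
$c(x,a,\mu)\le C\bigl(v(x)+\mu(v)\bigr)$ whenever $\mu(v)<\infty$.

\medskip
Assumption~A is in force throughout Sections~\ref{sec:mfe} and~\ref{sec:nash}.
Assumption~B is needed only in Section~\ref{sec:nash}.

\begin{remark}\label{rem:compare}
Assumption~1 of \cite{SBR} implies Assumption~A, and Assumptions~1 and~2 of
\cite{SBR} imply Assumption~B. Indeed, (a) and (b) are part of their
Assumption~1. If $c$ is bounded, everything else holds with $v\equiv1$,
$\alpha=\gamma=1$, and $R=C=\sup c$. If $c$ is unbounded, let $v$ be their moment
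function $w$. Then (c), (d), and $\alpha\beta\gamma<1$ are also part of their
Assumption~1. Their Assumption~2-(h) requires the modulus of continuity of $c$,
evaluated at the distance from $\mu$ to $\mu_0$, to be at most a constant
multiple of $\mu(v)$. In particular,
\[
|c(x,a,\mu)-c(x,a,\mu_0)|\le C'\mu(v)\qquad\text{whenever }\mu(v)<\infty .
\]
Since $c(x,a,\mu_0)\le Rv(x)$ by (d), Assumption~B holds with
$C=\max\{R,C'\}$.
\end{remark}

\section{The Mean-Field Game and Its Equilibria}\label{sec:mfe}

For $\nu\in\cP(\sX\times\sA)$ and $\mu\in\cP(\sX)$, let $\bar\nu$ be the marginal
of $\nu$ on $\sX$, and let
\[
\nu p_\mu\coloneqq\int p(\,\cdot\,|x,a,\mu)\,\nu(dx,da).
\]
Since $(\nu p_\mu)(f)=(\nu\otimes\delta_\mu)(pf)$, the map
$(\nu,\mu)\mapsto\nu p_\mu$ is continuous by (b) and (W2). For a kernel $\kappa$
on $\sA$ given $\sX$, we write $\mu\otimes\kappa$ for $\mu(dx)\kappa(da|x)$.

A \emph{flow} is a sequence $\bmu=(\mu_t)_{t\ge0}$ in $\cP(\sX)$ that starts at the
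given $\mu_0$. A single agent facing $\bmu$ starts from $x(0)\sim\mu_0$, chooses
$a(t)$ by a policy $\pi$ that may use its whole past, and moves according to
$p(\,\cdot\,|x(t),a(t),\mu_t)$. Its cost and optimal value are
\[
J_\bmu(\pi)\coloneqq\sum_{t=0}^\infty\beta^tE\bigl[c(x(t),a(t),\mu_t)\bigr],
\qquad V(\bmu)\coloneqq\inf_\pi J_\bmu(\pi).
\]

\begin{definition}
A Markov policy $\pi$ and a flow $\bmu$ form a \emph{mean-field equilibrium} if
$J_\bmu(\pi)=V(\bmu)$ and $\mu_{t+1}=(\mu_t\otimes\pi_t)p_{\mu_t}$ for all
$t\ge0$.
\end{definition}

\begin{theorem}\label{thm:mfe}
If Assumption~A holds, then a mean-field equilibrium exists.
\end{theorem}

\subsection{Stability of State-Action Distributions}

Define the feasible set and its cost by
\begin{align*}
\cF(\bmu)&\coloneqq\bigl\{\bnu\in\cP(\sX\times\sA)^\infty:\ \bar\nu_0=\mu_0,\quad
\bar\nu_{t+1}=\nu_tp_{\mu_t}\text{ for all }t\ge0\bigr\},\\
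J_\bmu(\bnu)&\coloneqq\sum_{t=0}^\infty\beta^t\int c(x,a,\mu_t)\,\nu_t(dx,da).
\end{align*}
Under any policy, the laws $\cL(x(t),a(t))$ form an element of $\cF(\bmu)$ with the
same cost. Conversely, given $\bnu\in\cF(\bmu)$, disintegrate
$\nu_t=\bar\nu_t\otimes\pi_t$. By induction on $t$, the Markov policy $(\pi_t)$
gives $\cL(x(t),a(t))=\nu_t$. Therefore
\begin{equation}\label{eq:lp}
V(\bmu)=\inf_{\bnu\in\cF(\bmu)}J_\bmu(\bnu).
\end{equation}

The next notion covers both this single agent and an agent in the finite game. A
\emph{trajectory} is a random sequence $z=(z_t)_{t\ge0}$, with
$z_t=(x_t,a_t,e_t)\in\sX\times\sA\times\cP(\sX)$, such that
\[
\cL(x_0)=\mu_0,\qquad E[f(x_{t+1})]=E[pf(z_t)]
\quad\text{for all $t\ge0$ and all measurable }f\ge0.
\]
Its cost is $J(z)\coloneqq\sum_t\beta^tE[c(z_t)]$. We call it
\emph{$D$-dominated} if, for each $t$, we have $c(z_t)\le D\gamma^tY_t$, where
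$Y_t$ is a convex combination of finitely many random variables, each with the
same law as $v(x_t)$.

\begin{proposition}\label{prop:stab}
Let $\bmu$ be a flow, and let $z^n$ be trajectories such that $e^n_t\to\mu_t$ in
probability for each $t$. Put $\nu^n_t\coloneqq\cL(x^n_t,a^n_t)$.
\begin{itemize}
\item[(i)] The sequence $(\bnu^n)$ has a convergent subsequence.
\item[(ii)] If $\bnu^n\to\bnu$, then $\bnu\in\cF(\bmu)$ and
$J_\bmu(\bnu)\le\liminf_nJ(z^n)$.
\item[(iii)] If $\bnu^n\to\bnu$ and the $z^n$ are $D$-dominated with a common $D$,
then $J(z^n)\to J_\bmu(\bnu)<\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
If $\nu^n_t\to\nu_t$ along a subsequence, then along that subsequence
\begin{equation}\label{eq:step}
\cL(z^n_t)\to\nu_t\otimes\delta_{\mu_t}
\qquad\text{and}\qquad
\cL(x^n_{t+1})\to\nu_tp_{\mu_t}.
\end{equation}
The first limit is (W2). The second follows by testing the first against $pf$ for
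$f\in C_b(\sX)$.

(i) Suppose that $\cL(x^n_t)$ converges along a subsequence, as it does for $t=0$.
Since $\sA$ is compact, $(\nu^n_t)_n$ is tight along this subsequence, and so it
converges along a further one. Then $\cL(x^n_{t+1})$ converges too, by
\eqref{eq:step}. Continue in this way and take the diagonal subsequence.

(ii) We have $\bar\nu_0=\mu_0$, and the second limit in \eqref{eq:step} gives
$\bar\nu_{t+1}=\nu_tp_{\mu_t}$. Since $c$ is continuous and nonnegative, the first
limit and (W3) give $\int c(x,a,\mu_t)\,d\nu_t\le\liminf_nE[c(z^n_t)]$. Multiply by
$\beta^t$ and apply Fatou's lemma to the sum over $t$.

(iii) By (c), $E[v(x^n_t)]\le\alpha^tM$. We claim that $\{v(x^n_t)\}_n$ is
uniformly integrable for each $t$. For $t=0$, these variables are integrable and
identically distributed. If the claim holds at $t$, then $\{pv(z^n_t)\}_n$ is
uniformly integrable, because $pv(z_t^n)\le\alpha v(x_t^n)$. As $pv$ is continuous,
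\eqref{eq:step} and (W3) yield
\[
E[v(x^n_{t+1})]=E[pv(z^n_t)]\longrightarrow(\nu_tp_{\mu_t})(v)<\infty .
\]
Since also $\cL(x^n_{t+1})\to\nu_tp_{\mu_t}$ and $v$ is continuous, the converse
direction of (W3) gives the claim at $t+1$.

Let $Y^n_t$ be the dominating variables of $z^n$. By convexity and the claim,
\[
\sup_nE\bigl[(Y^n_t-k)^+\bigr]\le\sup_nE\bigl[(v(x^n_t)-k)^+\bigr]\longrightarrow0
\qquad\text{as }k\to\infty .
\]
Thus $\{Y^n_t\}_n$, and with it $\{c(z^n_t)\}_n$, is uniformly integrable. By
\eqref{eq:step} and (W3), $E[c(z^n_t)]\to\int c(x,a,\mu_t)\,d\nu_t$. Finally,
$\beta^tE[c(z^n_t)]\le DM(\alpha\beta\gamma)^t$, so dominated convergence applies
to the sum over $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mfe}}

We need to know that a feasible point can be approximated when the flow is
perturbed. This rests on the familiar fact that a joint law can be made to follow
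a small change in one of its marginals (compare \cite{Bergin}).

\begin{lemma}\label{lem:lift}
If the flows $\bmu^n$ converge to $\bmu$ and $\bxi\in\cF(\bmu)$, then there are
$\bxi^n\in\cF(\bmu^n)$ with $\bxi^n\to\bxi$.
\end{lemma}

\begin{proof}
We construct $\xi^n_t\to\xi_t$ by recursion on $t$. The state marginal required of
$\xi^n_t$ is $m_n=\mu_0$ if $t=0$, and $m_n=\xi^n_{t-1}p_{\mu^n_{t-1}}$ otherwise.
In both cases $m_n\to\bar\xi_t$. By (W4), choose $y_n\sim m_n$ and $y\sim\bar\xi_t$
with $y_n\to y$ almost surely. Write $\xi_t=\bar\xi_t\otimes\kappa$ and, enlarging
the probability space, draw an action $a$ from $\kappa(\,\cdot\,|y)$. Then
$\xi^n_t\coloneqq\cL(y_n,a)$ has state marginal $m_n$ and converges to
$\cL(y,a)=\xi_t$.
\end{proof}

We use the Kakutani-Fan-Glicksberg theorem \cite[Corollary~17.55]{AB}: a
correspondence from a nonempty compact convex subset of a locally convex Hausdorff
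space to itself has a fixed point if its graph is closed and its values are
nonempty and convex.

\begin{proof}[Proof of Theorem~\ref{thm:mfe}]
Let $K_0\coloneqq\{\mu_0\}$, and let $K_{t+1}$ be the closed convex hull in
$\cP(\sX)$ of
\[
\bigl\{\nu p_\mu:\ \nu\in\cP(\sX\times\sA),\ \bar\nu\in K_t,\ \mu\in K_t\bigr\}.
\]
If $K_t$ is compact, then so is $\{\nu:\bar\nu\in K_t\}$, being closed and tight.
The displayed set is then a continuous image of a compact set. Convex hulls
preserve tightness, so $K_{t+1}$ is compact. Also $m(v)\le\alpha^tM$ for all
$m\in K_t$. This follows from (c) by induction, since each set $\{m:m(v)\le r\}$ is
closed and convex.

Thus $K\coloneqq\prod_tK_t$ is a nonempty, convex, compact, metrizable set of
flows. It lies in the locally convex Hausdorff space of sequences of finite signed
measures on $\sX$, with the product of the weak topologies. If $\bmu\in K$ and
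$\bnu\in\cF(\bmu)$, then $\bar\bnu\coloneqq(\bar\nu_t)_t\in K$ by induction. We
regard such a $\bnu$ as a trajectory by running its Markov policy and setting
$e_t=\mu_t$. This trajectory has cost $J_\bmu(\bnu)$, and it is $R$-dominated by
(d). For $\bmu\in K$, define
\[
\Gamma(\bmu)\coloneqq
\bigl\{\bar\bnu:\ \bnu\in\cF(\bmu),\ J_\bmu(\bnu)=V(\bmu)\bigr\}\subset K .
\]
This set is convex, because $\cF(\bmu)$ is convex and $J_\bmu$ is affine. It is
nonempty by Proposition~\ref{prop:stab}(i)--(ii), applied to a minimizing sequence
in \eqref{eq:lp}.

To see that the graph is closed, let $\bmu^n\to\bmu$ in $K$, let
$\bnu^n\in\cF(\bmu^n)$ be optimal, and suppose that $\bar\bnu^n\to\bfm$. After
passing to a subsequence, $\bnu^n\to\bnu\in\cF(\bmu)$ by
Proposition~\ref{prop:stab}(i)--(ii), and $\bar\bnu=\bfm$. Given
$\bxi\in\cF(\bmu)$, take $\bxi^n$ from Lemma~\ref{lem:lift}. Parts (ii) and (iii)
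of the proposition give
\[
J_\bmu(\bnu)\le\liminf_nJ_{\bmu^n}(\bnu^n)\le\lim_nJ_{\bmu^n}(\bxi^n)=J_\bmu(\bxi).
\]
Hence $\bnu$ is optimal and $\bfm\in\Gamma(\bmu)$.

It follows that some $\bmu\in K$ equals $\bar\bnu$ for an optimal
$\bnu\in\cF(\bmu)$. Writing $\nu_t=\mu_t\otimes\pi_t$, we obtain a mean-field
equilibrium $(\pi,\bmu)$.
\end{proof}

\section{Approximate Markov-Nash Equilibria}\label{sec:nash}

We come to the main theorem. Its continuity hypothesis on $\pi$ is condition (j)
of \cite{SBR}. By Remark~\ref{rem:compare}, it therefore contains
\cite[Theorem~4.1]{SBR}.

\begin{theorem}\label{thm:main}
Let Assumptions~A and~B hold, and let $(\pi,\bmu)$ be a mean-field equilibrium in
which each $\pi_t:\sX\to\cP(\sA)$ is continuous. Given $\varepsilon>0$, the profile
$(\pi,\dots,\pi)$ is an $\varepsilon$-Nash equilibrium of the $N$-agent game for all
sufficiently large $N$. In particular, it is an $\varepsilon$-Markov-Nash
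equilibrium for these $N$.
\end{theorem}

Fix such a pair $(\pi,\bmu)$. For $h\in C_b(\sX\times\sA)$, the function
$x\mapsto\int h(x,a)\pi_t(da|x)$ is bounded, and it is continuous by (W2) applied
to $\delta_x$ and $\pi_t(\,\cdot\,|x)$. Hence
\begin{equation}\label{eq:cont}
m\mapsto m\otimes\pi_t\quad\text{is continuous on }\cP(\sX).
\end{equation}
We first check that the population follows $\bmu$, whatever one agent does.

\begin{proposition}\label{prop:lln}
For each $N$, let Agent~$1$ use an arbitrary policy $\sigma^N$ and let the other
agents use $\pi$. Then $e^N_t\to\mu_t$ in probability for every $t$.
\end{proposition}

\begin{proof}
The map $T_t(m)\coloneqq(m\otimes\pi_t)p_m$ is continuous by \eqref{eq:cont}, and
$T_t(\mu_t)=\mu_{t+1}$. Fix $f\in C_b(\sX)$ with $|f|\le1$. Given the history at
time $t$, the variables $f(x^N_i(t+1))$ are independent, so their average
$e^N_{t+1}(f)$ has conditional variance at most $1/N$. For $i\ge2$, the conditional
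mean of $f(x^N_i(t+1))$ is the $i$th summand in
\[
T_t(e^N_t)(f)=\frac1N\sum_{i=1}^N\int pf(x^N_i(t),a,e^N_t)\,\pi_t(da|x^N_i(t)).
\]
For $i=1$, the two differ by at most $2$. Consequently,
\[
E\bigl|e^N_{t+1}(f)-T_t(e^N_t)(f)\bigr|\le\frac1{\sqrt N}+\frac2N .
\]
If $e^N_t\to\mu_t$ in probability, then $T_t(e^N_t)\to\mu_{t+1}$ in probability,
and this estimate and (W5) give $e^N_{t+1}\to\mu_{t+1}$ in probability. The
induction starts because $E|e^N_0(f)-\mu_0(f)|\le1/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By symmetry, we need only consider Agent~$1$. Under any profiles
$(\sigma^N,\pi,\dots,\pi)$, the sequences
$z^N_t\coloneqq(x^N_1(t),a^N_1(t),e^N_t)$ are trajectories with cost
$J^N_1(\sigma^N,\pi,\dots,\pi)$. By Proposition~\ref{prop:lln}, they satisfy the
hypothesis of Proposition~\ref{prop:stab}.

First let $\sigma^N=\pi$. All agents' states at time $t$ then have the same law, so
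$E[f(x^N_1(t))]=E[e^N_t(f)]\to\mu_t(f)$ for $f\in C_b(\sX)$. By \eqref{eq:cont},
\[
\cL(x^N_1(t),a^N_1(t))=\cL(x^N_1(t))\otimes\pi_t\longrightarrow\mu_t\otimes\pi_t ,
\]
and the limit is the state-action law of $\pi$ against $\bmu$. Moreover,
Assumption~B gives
\[
c(z^N_t)\le2C\Bigl(\frac12v(x^N_1(t))+\frac1{2N}\sum_{i=1}^Nv(x^N_i(t))\Bigr),
\]
so $z^N$ is $2C$-dominated. Proposition~\ref{prop:stab}(iii) yields
\begin{equation}\label{eq:value}
J^N_1(\pi,\dots,\pi)\longrightarrow J_\bmu(\pi)=V(\bmu)<\infty .
\end{equation}

Now suppose that the theorem fails for some $\varepsilon>0$. Then there are
policies $\sigma^N$ such that
$J^N_1(\sigma^N,\pi,\dots,\pi)<J^N_1(\pi,\dots,\pi)-\varepsilon$ for infinitely many
$N$. By Proposition~\ref{prop:stab}(i)--(ii), there are a subsequence of these $N$
and a point $\bnu\in\cF(\bmu)$ for which
\[
V(\bmu)\le J_\bmu(\bnu)\le\liminf_NJ^N_1(\sigma^N,\pi,\dots,\pi)
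\le V(\bmu)-\varepsilon .
\]
Here the first inequality is \eqref{eq:lp} and the last follows from
\eqref{eq:value}. Since $V(\bmu)$ is finite, this is a contradiction.
\end{proof}

\section{Example}\label{sec:ex}

We revisit the additive noise model of \cite[Section~5]{SBR}. Let
$\sX=\mathbb R$, let $\sA$ be compact, and let
\[
x^N_i(t+1)=\int f(x^N_i(t),a^N_i(t),y)\,e^N_t(dy)+g(x^N_i(t),a^N_i(t))\,w_i(t).
\]
Suppose that $f$ and $c$ are bounded and continuous, that $g$ is continuous, and
that the $w_i(t)$ are i.i.d.\ with an arbitrary law. The drift
$\int f(x,a,y)\mu(dy)$ is continuous in $(x,a,\mu)$ by (W2), so (b) holds by
dominated convergence. Assumptions~A and~B then hold with $v\equiv1$. Thus a
mean-field equilibrium exists, and Theorem~\ref{thm:main} applies to every
equilibrium whose policy is continuous. The case $g\equiv0$ is included. There the
transitions are Dirac measures, and the total variation continuity required in
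\cite{SBR} fails unless the drift is independent of $\mu$.

The same model shows that continuity of $\pi$ cannot be deleted from
Theorem~\ref{thm:main}. Take $g\equiv0$, $f(x,a,y)=\min\{\max\{y,0\},1\}$,
$\sA=\{0,1\}$, and $c(x,a,\mu)=a$, and let $\mu_0$ be uniform on $[0,1]$. Let $\pi$
choose $1$ when $t\ge1$ and $x\ne1/2$, and $0$ otherwise. With
$\mu_t=\delta_{1/2}$ for $t\ge1$, this is a mean-field equilibrium of cost zero. In
the $N$-agent game, from time $1$ on, every agent sits at the average of the
initial states, which almost surely differs from $1/2$. Each agent therefore pays
$\beta/(1-\beta)$, whereas always choosing $0$ would cost nothing.

\section{Conclusion}\label{sec:conc}

Both theorems of \cite{SBR} follow from the fact that limits of state-action
distributions are feasible for the limiting flow, with a cost that is lower
semicontinuous in general and continuous under domination. Of Assumption~2 in
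\cite{SBR}, only a growth bound on the cost is used, and that bound is automatic
for bounded costs. Local compactness of the state space plays no role. The method
has two limitations: it keeps the continuity hypothesis on the equilibrium policy,
and, being a compactness argument, it gives no rate in $N$.

\end{document}
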